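# Rate Conditions for Asymptotically Nonexpansive Mappings in Hilbert Spaces: Removable for One Mapping, Unavoidable for Common Solutions without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space, so that $T^n$ is $(1+\theta_n)$-Lipschitzian with $\theta_n\to0$. The usual strongly convergent iterations require information on how fast $\theta_n$ tends to zero. We study whether this is necessary for methods that evaluate the mappings at finitely many points per step. For one mapping with a fixed point, or finitely many commuting mappings with a common fixed point, it is not. An explicit algorithm that knows nothing about $\theta_n$ converges strongly to the solution of any Lipschitzian strongly monotone variational inequality over the fixed point set. If $C$ is not boundedly compact, one side constraint reverses the answer. For a suitable hyperplane $Z$, no method converges, even weakly, to a point of $\mathrm{Fix}(T)\cap Z$ for all $T$ for which this set is nonempty, and no randomized method does so almost surely. On such a set $C$, a class of nonincreasing sequences $\{\theta_n\}$ admits a convergent method for common fixed points of two or more mappings if and only if one sequence $\alpha_n\to0$ satisfies $\theta_n/\alpha_n\to0$ throughout the class. We apply these results to consistent triple hierarchical variational inequalities.

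**Keywords:** asymptotically nonexpansive mapping; rate condition; hierarchical variational inequality; general system of variational inequalities; common fixed point; resisting oracle; strong convergence; Hilbert spaces

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The set $C$ is *boundedly compact* if its closed bounded subsets are compact. For $D\subset C$ and $F:C\to H$, put

$$\mathrm{VI}(D,F)=\{x\in D:\langle Fx,y-x\rangle\ge0\ \ \forall y\in D\}.$$

By a *rate* we mean a nonincreasing sequence $\theta=\{\theta_n\}_{n\ge1}$ that tends to zero. A mapping $T:C\to C$ is *asymptotically nonexpansive* [1] *with rate $\theta$* if

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad \forall n\ge1,\ x,y\in C. \tag{1}$$

Monotonicity of $\theta$ is no restriction on $T$, since $\theta_n$ may be replaced by $\sup_{m\ge n}\theta_m$.

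Ceng and Yuan [2] considered a triple hierarchical variational inequality in the sense of Iiduka [3]. Its lowest level asks for a fixed point of such a mapping $T$ that also solves a system of variational inequalities and is fixed by a family of pseudocontractions. Two hypotheses of their convergence theorem concern $T$:

$$\lim_{n\to\infty}\frac{\theta_n}{\alpha_n}=0\qquad\text{and}\qquad\sum_n\|T^{n+1}y_n-T^ny_n\|<\infty . \tag{2}$$

Here $\alpha_n\to0$ is a step size and $y_n$ is an auxiliary iterate.

Rate conditions like the first one run through the subject. Schu [4] assumes $\sum\theta_n<\infty$. Lim and Xu [5] and Shioji and Takahashi [6] tie the step sizes to $\theta_n$. Kim and Xu [7] build $\theta_n$ into the half-spaces onto which they project. Yet the existence theorem of Goebel and Kirk [1] needs only $\theta_n\to0$.

We know of two kinds of results that dispense with the rate. The Cesàro means of an orbit converge to a fixed point [8], but in general only weakly, and the limit cannot be prescribed. The projection method of Matsushita and Takahashi [9], extended to asymptotically nonexpansive mappings by Dehghan [10], converges strongly. However, each of its steps uses an entire sublevel set of a residual, and hence infinitely many values of $T$.

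Our aim is to decide whether rate conditions come from the known algorithms or from the problem itself. For methods that use finitely many evaluations per step, and for problems that have a solution, we prove the following.

- For one mapping, or finitely many commuting ones, neither hypothesis in (2) is needed. An explicit algorithm solves every Lipschitzian strongly monotone variational inequality over the fixed point set, with strong convergence (Theorem 1).
- If $C$ is not boundedly compact and the fixed point must also lie in a suitable known hyperplane, then *every* method is subject to a rate condition. This remains true for randomized methods, for weak convergence to an arbitrary solution, and for mappings that satisfy the second hypothesis in (2) uniformly (Theorem 2).
- On such a set $C$, the first hypothesis in (2) describes exactly the classes of rates for which common fixed point problems admit a convergent method (Corollary 1).

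Our algorithm combines Mann averaging with Yamada's hybrid steepest-descent step [11], and its analysis uses Edelstein's asymptotic center [12]. The new ingredient is a rule for selecting among trial points. The negative result uses a resisting oracle in the sense of Nemirovsky and Yudin [13], with thresholds as in the zero-chains of [14], and an oscillation argument of the kind used for the solvability complexity index [15]. It is related in spirit to Bakushinskii's theorem [16] that ill-posed equations cannot be regularized without knowing the noise level, although our data are exact. Limits on computing fixed points and bilevel solutions were obtained by Neumann [17] and by Zhang et al. [18]. Those results concern guaranteed accuracy after finitely many steps, whereas Theorem 2 excludes convergence itself.

## 2. Preliminaries

A mapping $F:C\to H$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$, where $\eta>0$. We write $t_+=\max\{t,0\}$, and $[t]_a^b$ denotes the point of $[a,b]$ nearest to $t$.

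**Definition 1.** A *deterministic method* for unknown mappings $T_1,\dots,T_r:C\to C$ proceeds as follows. At step $n$ it chooses a query $u_n\in C$, receives the answer $(T_1u_n,\dots,T_ru_n)$, and then chooses an output $x_n\in H$. Each choice is an arbitrary function of the answers received so far, defined for all lists of answers in $C^r$. These functions may depend on all the other data of the problem. In a *randomized method* they also depend on a random seed and are jointly measurable.

An iteration that uses finitely many evaluations per step becomes a method if its latest iterate is repeated until the next one is available. Statements about probabilities apply to deterministic methods by taking a one-point probability space.

The first lemma is well known (see [1,5]). We include its short proof.

**Lemma 1.** *Let $T:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$ and $Tz_n-z_n\to0$, then $Tz=z$.*

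**Proof.** As $T$ is continuous, $\mathrm{Fix}(T)$ is closed, and $T^mz\to z$ implies $Tz=z$. If $z=(1-t)p+tq$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$, then

$$\begin{aligned}\|T^mz-z\|^2&=(1-t)\|T^mz-p\|^2+t\|T^mz-q\|^2-t(1-t)\|p-q\|^2\\&\le\big((1+\theta_m)^2-1\big)\|p-q\|^2\to0.\end{aligned}$$

For the last assertion, put $c=\limsup_n\|z_n-z\|^2$. For each $m$ we have $T^mz_n-z_n\to0$, so

$$c+\|T^mz-z\|^2=\limsup_n\|z_n-T^mz\|^2\le(1+\theta_m)^2c .$$

Again $T^mz\to z$. □

**Lemma 2.** *Let $T_1,\dots,T_r:C\to C$ commute and be asymptotically nonexpansive with rate $\theta$, and let $\Omega=\bigcap_l\mathrm{Fix}(T_l)\ne\emptyset$. For $y\in C$ put*

$$D(y)=\sup_{m_1,\dots,m_r\ge0}\|T_1^{m_1}\cdots T_r^{m_r}y-y\|.$$

*Then $d(y,\Omega)\le D(y)\le\big(1+(1+\theta_1)^r\big)\,d(y,\Omega)$.*

**Proof.** The upper bound follows from (1). For the lower bound, define

$$R(z)=\lim_{N\to\infty}\ \sup_{m_1,\dots,m_r\ge N}\|T_1^{m_1}\cdots T_r^{m_r}y-z\|^2 .$$

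The function $R$ is continuous and $R-\|\cdot\|^2$ is convex. Hence $R$ has a minimizer $p$ on $C$, and $R(z)\ge R(p)+\|z-p\|^2$ for all $z\in C$. Commutativity gives $R(T_l^mp)\le(1+\theta_m)^2R(p)$. Thus $T_l^mp\to p$ for each $l$, and so $p\in\Omega$. Finally, $\|y-p\|^2\le R(y)\le D(y)^2$. □

**Lemma 3.** *Suppose that $C$ is not boundedly compact. After a translation and a dilation, there are an orthogonal decomposition $H=\mathbb C\oplus H'$, with $\mathbb C$ regarded as a real plane, and an orthonormal sequence $\{e_k\}$ in $H'$ such that $C$ contains*

$$K=\Big\{\Big(v,\sum_kt_ke_k\Big):\ |v|\le1,\ t_k\ge0,\ \sum_kt_k\le1\Big\}.$$

**Proof.** Some sequence in $C$ converges weakly and stays away from its limit. After a translation and a dilation, convexity allows us to assume that $C$ contains $0$ and unit vectors $g_k\rightharpoonup0$. Passing inductively to a subsequence, we arrange that the orthogonal projection of $g_k$ onto the span of $g_1,\dots,g_{k-1}$ has the form $\sum_{l<k}c_{kl}g_l$ with $|c_{kl}|\le4^{-l}$. The vectors $f_k=g_k-\sum_{l<k}c_{kl}g_l$ are then mutually orthogonal, and $\|f_k\|\ge2/3$.

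Put $b=\frac12\sum_l4^{-l}g_l$. Both $b$ and $b+\frac12f_k$ are combinations of the $g_l$ with nonnegative coefficients of sum less than $1$, so they lie in $C$. With $f_k'=f_k/\|f_k\|$, it follows that $C\supset b+\frac13\Sigma$, where

$$\Sigma=\Big\{\sum_kt_kf_k':\ t_k\ge0,\ \sum_kt_k\le1\Big\}.$$

Identify $f_1',f_2'$ with $1,\mathrm i\in\mathbb C$ and let $e_k=f_{k+2}'$. Then $\frac16(1+\mathrm i+K)\subset\Sigma$, and a further translation and dilation complete the proof. □

## 3. Main Results

**Problem 1.** *Assume that*

- *(C1) $T_1,\dots,T_r:C\to C$ are asymptotically nonexpansive with a common rate $\theta$;*
- *(C2) $\Omega:=\bigcap_{l=1}^r\mathrm{Fix}(T_l)\ne\emptyset$;*
- *(C3) $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone.*

*Find $x^*\in\mathrm{VI}(\Omega,F)$.*

By Lemma 1, $\Omega$ is closed and convex, so $x^*$ exists and is unique. For $z\in C$ and $m\ge1$ put

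$$\varrho(z)=\sum_{l=1}^r\|T_lz-z\|,\qquad g(z)=\frac{Fz}{1+\|Fz\|},\qquad U_m=\frac12I+\frac1{4r}\sum_{l=1}^r\big(T_l^m+T_l^{m+1}\big).$$

Fix $x_0\in C$. For $k,m\ge1$, the *trial point* $y(k,m)$ is the result of $k^2$ hybrid steps of size $1/k$:

$$y(k,m)=\big[P_C(I-k^{-1}F)U_m\big]^{k^2}x_0. \tag{3}$$

We shall see that $y(k,m)$ is close to $x^*$ when $k$ is large and $k\theta_m$ is small. The task is to recognize good trial points without knowing $\theta$. We can do this in each of the following situations.

**(A)** The mappings $T_1,\dots,T_r$ commute. *This is automatic when $r=1$.* Put

$$D_n(y)=\max_{0\le m_1,\dots,m_r\le n}\|T_1^{m_1}\cdots T_r^{m_r}y-y\|.$$

**(B)** Nonempty compact sets $K_1\subset K_2\subset\cdots\subset C$ with $x^*\in\bigcup_nK_n$ are given. *Such sets are always available when $C$ is boundedly compact.* Choose a finite $n^{-2}$-net $E_n\subset K_n$ and put

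$$D_n(y)=\min_{z\in E_n}\big\{\|y-z\|+n\varrho(z)\big\}.$$

---

**Algorithm 1: Hybrid Mann iteration with selection.**

**Step 0.** Choose $x_0\in C$ and an enumeration of all pairs of positive integers. Let $n:=1$.

**Step 1.** Compute $y_n=y(k,m)$ from (3), where $(k,m)$ is the $n$th pair.

**Step 2.** Let $x_n$ be a point of $\{y_1,\dots,y_n\}$ that minimizes

$$\Phi_n(z)=\varrho(z)+\sum_{i=1}^n2^{-i}\min\Big\{1,\ \big(\langle g(z),z-y_i\rangle-D_n(y_i)\big)_+\Big\}. \tag{4}$$

Increase $n$ by one and return to Step 1.

---

Each iteration uses finitely many evaluations, and none of $\theta$, $\kappa$, $\eta$ enters the algorithm.

**Theorem 1.** *Under (C1)–(C3), the following hold.*

*(a) If $k_n\to\infty$ and $k_n\theta_{m_n}\to0$, then $y(k_n,m_n)\to x^*$ strongly.*

*(b) In situation (A) or (B), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $x^*$, whatever the rate $\theta$ is.*

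**Proof.** Part (a) follows the standard analysis of hybrid methods, and part (b) is the main assertion.

**Step 1.** We prove (a). Write $\alpha=1/k_n$ and $m=m_n$. For $z\in C$ put $u=U_mz$, $z^+=P_C(u-\alpha Fu)$ and

$$\Delta_m(z)=\frac1{8r}\sum_{l=1}^r\big(\|T_l^mz-z\|^2+\|T_l^{m+1}z-z\|^2\big).$$

The mapping $U_m$ is the mean of the $2r$ mappings $\frac12(I+T_l^m)$ and $\frac12(I+T_l^{m+1})$. The parallelogram law and convexity therefore give

$$\|u-x^*\|^2\le(1+\theta_m)^2\|z-x^*\|^2-\Delta_m(z).$$

By (C3),

$$\|z^+-x^*\|^2\le(1-2\alpha\eta+2\alpha^2\kappa^2)\|u-x^*\|^2-2\alpha\langle Fx^*,u-x^*\rangle+2\alpha^2\|Fx^*\|^2 .$$

Since $\alpha\to0$ and $\theta_m/\alpha\to0$, for all large $n$ and all $z\in C$ we obtain

$$\|z^+-x^*\|^2\le(1-\alpha\eta)\|z-x^*\|^2-\tfrac12\Delta_m(z)-2\alpha\langle Fx^*,u-x^*\rangle+2\alpha^2\|Fx^*\|^2. \tag{5}$$

For large $n$ we also have $\|u-x^*\|\le2\|z-x^*\|$. By Young's inequality, the right side of (5) is then at most $(1-\alpha\eta/2)\|z-x^*\|^2+\alpha c$, with $c$ independent of $n$ and $z$. Hence, for large $n$, all iterates in (3) lie in one ball $\|z-x^*\|\le R$.

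Next, $\|T_lz-z\|\le(1+\theta_1)\|z-T_l^mz\|+\|T_l^{m+1}z-z\|$. Thus $\varrho(z)+\|U_mz-z\|\le c'\sqrt{\Delta_m(z)}$, with $c'$ independent of $m$ and $z$. Given $\varepsilon>0$, there is consequently a $\delta>0$ such that, for every $m$ and $z\in C$,

$$\|z-x^*\|\le R\ \text{ and }\ \Delta_m(z)\le\delta\quad\Longrightarrow\quad\langle Fx^*,U_mz-x^*\rangle\ge-\varepsilon .$$

Indeed, otherwise Lemma 1 would provide a weak cluster point $p\in\Omega$ with $\langle Fx^*,p-x^*\rangle\le-\varepsilon$.

If $z$ lies in the ball and $\Delta_m(z)>\delta$, the two middle terms in (5) have a nonpositive sum once $n$ is large. In both cases, for large $n$,

$$\|z^+-x^*\|^2\le(1-\alpha\eta)\|z-x^*\|^2+3\alpha\varepsilon .$$

Iterating $k_n^2$ times gives $\|y(k_n,m_n)-x^*\|^2\le e^{-\eta k_n}\|x_0-x^*\|^2+3\varepsilon/\eta$. This proves (a).

Since $\theta_m\to0$, sequences as in (a) exist. Therefore

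$$\inf_i\|y_i-x^*\|=0. \tag{6}$$

**Step 2.** We claim that there is a constant $L$ such that, for all $y\in C$,

$$d(y,\Omega)\le\liminf_nD_n(y)\le\limsup_nD_n(y)\le L\|y-x^*\|. \tag{7}$$

In situation (A), this follows from Lemma 2. In situation (B), for large $n$ the set $E_n$ contains a point within $n^{-2}$ of $x^*$. As $\varrho$ is Lipschitzian and $\varrho(x^*)=0$, the upper bound holds with $L=1$. The minimizers $z_n$ defining $D_n(y)$ are therefore bounded and satisfy $\varrho(z_n)\to0$. Their weak cluster points lie in $\Omega$ by Lemma 1, and weak lower semicontinuity of the norm gives the lower bound.

**Step 3.** We claim that $\Phi_n(x_n)\to0$. Consider the continuous function

$$\Phi(z)=\varrho(z)+\sum_{i=1}^\infty2^{-i}\min\Big\{1,\ \big(\langle g(z),z-y_i\rangle-d(y_i,\Omega)\big)_+\Big\}.$$

For every $y\in C$, the variational inequality and $\|g(x^*)\|\le1$ give

$$\langle g(x^*),x^*-y\rangle=\langle g(x^*),x^*-P_\Omega y\rangle+\langle g(x^*),P_\Omega y-y\rangle\le d(y,\Omega).$$

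Thus $\Phi(x^*)=0$, and $\inf_j\Phi(y_j)=0$ by (6). For each fixed $j$, the choice of $x_n$ and the lower bound in (7) yield

$$\limsup_n\Phi_n(x_n)\le\limsup_n\Phi_n(y_j)\le\Phi(y_j).$$

The claim follows.

**Step 4.** We claim that $x_n\to x^*$. By Step 3, $\varrho(x_n)\to0$, and each fixed term of the sum in (4), evaluated at $x_n$, tends to zero. The upper bound in (7) now gives, for every $i$,

$$\limsup_n\langle g(x_n),x_n-x^*\rangle\le\limsup_nD_n(y_i)+\|y_i-x^*\|\le(L+1)\|y_i-x^*\|.$$

By (6), there are nonnegative numbers $\varepsilon_n\to0$ with $\langle Fx_n,x_n-x^*\rangle\le\varepsilon_n(1+\|Fx_n\|)$. Hence

$$\eta\|x_n-x^*\|^2\le\varepsilon_n\big(1+\|Fx^*\|+\kappa\|x_n-x^*\|\big)-\langle Fx^*,x_n-x^*\rangle. \tag{8}$$

This shows first that $\{x_n\}$ is bounded. Its weak cluster points lie in $\Omega$ by Lemma 1, so $\liminf_n\langle Fx^*,x_n-x^*\rangle\ge0$. Then (8) gives $x_n\to x^*$. □

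We next show that the restriction to special situations such as (A) and (B) is not a defect of Algorithm 1.

**Theorem 2.** *Suppose that $C$ is not boundedly compact. There is a closed hyperplane $Z$ meeting $C$ with the following property. For every deterministic or randomized method for one unknown mapping, there is a positive sequence $\omega_n\to0$ such that, whenever a rate $\theta$ satisfies $\theta_n\ge\omega_n$ for infinitely many $n$, there is a mapping $T:C\to C$ for which*

*(a) $T$ is asymptotically nonexpansive with rate $\theta$, and $\mathrm{Fix}(T)\cap Z\ne\emptyset$;*

*(b) $\sum_{n\ge1}\sup_{x\in C}\|T^{n+1}x-T^nx\|<\infty$;*

*(c) it is not true that the outputs of the method on $T$ almost surely converge weakly to a point of $\mathrm{Fix}(T)\cap Z$.*

*The same holds with a closed half-space in place of $Z$.*

The fixed point sets in the proof are segments that cross $Z$ at very small angles. Once the method has located the crossing point, we tilt the segment slightly so that it crosses $Z$ far from there. The change is hidden in a direction that the method has not explored. Its only cost is a small but long-lasting increase in the Lipschitz constants of the powers of $T$.

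**Proof.** By Lemma 3 we may assume that $K\subset C\subset\mathbb C\oplus H'$. Write $x=(v,w)$ and $\xi(x)=\operatorname{Re}v$. Let $Z$ be either $\{\operatorname{Im}v=0\}$ or $\{\operatorname{Im}v\le0\}$.

A *word* consists of a real pair $(a_0,b_0)$ and real triples $(d_j,a_j,b_j)$, $j\ge1$, called *letters*, such that

$$|a_0|\le|b_0|\le\frac1{100},\qquad d_j>0,\qquad\sum_{j\ge1}d_j\le1,\qquad|a_j|\le|b_j|\le\frac{d_j^2}{100}. \tag{9}$$

Steps 1–3 associate a mapping $T:H\to K$ with each word and each sequence of indices $k_1<k_2<\cdots$. Its restriction to $C$ is a self-mapping of $C$. Steps 4–6 choose the indices and the word.

**Step 1.** We construct a slowly converging nonexpansive mapping $Q$ of $H'$. Put

$$\nu_1=1,\qquad\nu_{j+1}=\tfrac14\nu_jd_j^2,\qquad\tau_0=0,\qquad\tau_j=\sum_{l=1}^j\lceil8/\nu_l\rceil .$$

Then $\tau_j\le12/\nu_j$, and $\tau_j$ depends only on $d_1,\dots,d_{j-1}$. For $w\in H'$ write $w_j=\langle w,e_{k_j}\rangle$, and define $\psi_0\equiv1$,

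$$\psi_j(w)=\left[\frac{w_j/d_j-\nu_j/8}{1-\nu_j/4}\right]_0^1,\qquad Qw=\sum_{j\ge1}d_j\big((1-\nu_j)\psi_j(w)+\nu_j\psi_{j-1}(w)\big)e_{k_j}.$$

In the rest of the proof, $\Delta$ denotes the difference between the values of a quantity at two points. We claim that, for arbitrary weights $p_j\in\{\frac12,1\}$,

$$\sum_jp_j|\Delta(Qw)_j|^2\le\sum_jp_j|\Delta w_j|^2. \tag{10}$$

By convexity and $\Delta\psi_0=0$, the left side is at most

$$\sum_j\big(p_jd_j^2(1-\nu_j)+p_{j+1}d_{j+1}^2\nu_{j+1}\big)|\Delta\psi_j|^2\le\sum_jp_jd_j^2\Big(1-\frac{\nu_j}2\Big)|\Delta\psi_j|^2 .$$

Now (10) follows from $1-\nu_j/2\le(1-\nu_j/4)^2$ and $d_j(1-\nu_j/4)|\Delta\psi_j|\le|\Delta w_j|$. In particular, $Q$ is nonexpansive.

If $\psi_{j-1}(w)=1$, then $\psi_j(Qw)\ge\min\{1,\psi_j(w)+\nu_j/8\}$, because

$$\frac{(1-\nu_j)t+\nu_j-\nu_j/8}{1-\nu_j/4}-t=\frac{\nu_j(7/8-3t/4)}{1-\nu_j/4}\ge\frac{\nu_j}8,\qquad0\le t\le1 .$$

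Induction on $j$ therefore gives, for every $w$,

$$\psi_j(Q^nw)=1\quad(n\ge\tau_j),\qquad(Q^nw)_j=d_j\quad(n>\tau_j). \tag{11}$$

Thus $w^*=\sum_jd_je_{k_j}$ is the only fixed point of $Q$.

For $n\ge1$, the number $(Q^nw)_j/d_j$ lies in $[0,1]$ and differs from $\psi_j(Q^nw)$ by at most $\nu_j/8$. Hence $|(Q^{n+1}w)_j-(Q^nw)_j|\le2\nu_jd_j$, and this difference vanishes for $n>\tau_j$. Consequently,

$$\sum_{n\ge1}\sup_w\|Q^{n+1}w-Q^nw\|\le\sum_j2\tau_j\nu_jd_j\le24. \tag{12}$$

**Step 2.** We define $T$ and find its fixed points. Put $\chi_j=1-(1-\psi_j)^2$, $c_j=|b_j|+\mathrm ib_j$ and

$$M(w)=1+\mathrm ib_0+\sum_{j\ge1}c_j\chi_j(w),\qquad h(w)=a_0+\sum_{j\ge1}a_j\chi_j(w).$$

Each $\chi_j$ takes values in $[0,1]$ and is $(3/d_j)$-Lipschitzian. By (9), $M$ and $h$ are Lipschitzian, $1\le\operatorname{Re}M\le2$, and $|\operatorname{Im}M|,|h|\le1/50$. Let $\hat v$ be the projection of $v$ onto the closed unit disc. For $x=(v,w)$ define

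$$\sigma(x)=\big[\operatorname{Re}(M(w)\hat v)\big]_{-1/2}^{1/2},\qquad Tx=\left(\frac{\sigma(x)+\mathrm ih(Qw)}{M(Qw)},\ Qw\right).$$

Then $Tx\in K$ and $\sigma(Tx)=\sigma(x)$. Therefore

$$T^nx=\left(\frac{\sigma(x)+\mathrm ih(Q^nw)}{M(Q^nw)},\ Q^nw\right),\qquad n\ge1. \tag{13}$$

For a fixed value of $\sigma(x)$, the right side is a Lipschitzian function of $Q^nw$, with a constant independent of that value. So (12) shows that $T$ always has property (b).

Let $a^*=h(w^*)=\sum_{j\ge0}a_j$ and $b^*=\operatorname{Im}M(w^*)=\sum_{j\ge0}b_j$. Then

$$\mathrm{Fix}(T)=\big\{(v,w^*):\ |\operatorname{Re}(M(w^*)v)|\le\tfrac12,\ \ \operatorname{Im}(M(w^*)v)=a^*\big\}.$$

Every word used below will satisfy $a^*=|b^*|/4$. The last equation then reads

$$b^*\operatorname{Re}v+\operatorname{Re}M(w^*)\operatorname{Im}v=|b^*|/4 .$$

Hence $\mathrm{Fix}(T)\cap Z$ contains $(\frac14\operatorname{sgn}b^*,w^*)$, where $\operatorname{sgn}0=0$. Moreover, if $b^*\ne0$, then

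$$(\operatorname{sgn}b^*)\,\xi(x)\ge\tfrac14,\qquad\forall x\in\mathrm{Fix}(T)\cap Z. \tag{14}$$

**Step 3.** We claim that, for all $n\ge1$,

$$\operatorname{Lip}(T^n)\le1+20\sum_{j:\ \tau_j\ge n}\frac{|b_j|}{d_j}. \tag{15}$$

Let $J\ge0$ be the largest index with $\tau_J<n$, and put $\varepsilon=\sum_{j>J}|b_j|/d_j$. For two points of $H$, define $X,Y\ge0$ by

$$X^2=|\Delta v|^2+\frac12\sum_{j\le J}|\Delta w_j|^2,\qquad Y^2=\frac12\sum_{j\le J}|\Delta w_j|^2+\sum_{j>J}|\Delta w_j|^2 .$$

Then $X^2+Y^2\le\|\Delta x\|^2$. By (11), the coordinates $(Q^nw)_j$ with $j\le J$ do not depend on $w$. So (10), with $p_j=\frac12$ for $j\le J$ and $p_j=1$ otherwise, gives

$$\|\Delta Q^nw\|\le Y. \tag{16}$$

Let $M_J$ be the function $M$ with its sum restricted to $j\le J$, and put $M_J^*=1+\mathrm ib_0+\sum_{j\le J}c_j$. In the variables $s_j=1-\psi_j(w)$ we have $M_J=M_J^*-\sum_{j\le J}c_js_j^2$. Consider $\operatorname{Re}(M_Jv)$ as a function of $(v,s)$ on the convex set $\{|v|\le1\}\times[0,1]^J$, equipped with the norm

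$$\Big(|v|^2+\frac14\sum_{j\le J}d_j^2s_j^2\Big)^{1/2}.$$

Put $P=\sum_{j\le J}|b_j|s_j^2$. By (9), the squared dual norm of the differential is at most

$$|M_J|^2+32\sum_{j\le J}\frac{b_j^2s_j^2}{d_j^2}\le|M_J|^2+P .$$

The number $M_J^*-M_J$ has real part $P$ and imaginary part of modulus at most $P$. The number $M_J^*+M_J$ has real part at least $2$ and imaginary part of modulus at most $1$. Hence

$$|M_J^*|^2-|M_J|^2=\operatorname{Re}\big((M_J^*-M_J)\overline{(M_J^*+M_J)}\big)\ge P,$$

and the differential has norm at most $|M_J^*|$. Since $\frac14d_j^2|\Delta s_j|^2\le\frac49|\Delta w_j|^2$, we conclude that $|\Delta\operatorname{Re}(M_J(w)\hat v)|\le|M_J^*|X$.

The remainder $M-M_J$ is bounded by $2\varepsilon$ and is $5\varepsilon$-Lipschitzian. Thus

$$|\Delta\sigma|\le|M_J^*|X+7\varepsilon\|\Delta x\|.$$

By (11), $\chi_j(Q^nw)=1$ for $j\le J$. So $|M(Q^nw)-M_J^*|\le2\varepsilon$, and $M\circ Q^n$ and $h\circ Q^n$ have Lipschitz constants at most $5\varepsilon$ and $3\varepsilon$. Since $|M|\ge1$ and $|\sigma+\mathrm ih|\le1$, the first component in (13) changes by at most

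$$(1+2\varepsilon)X+(7+3+5)\varepsilon\|\Delta x\|\le X+17\varepsilon\|\Delta x\|.$$

Together with (16), this gives $\|\Delta T^nx\|\le(X^2+Y^2)^{1/2}+17\varepsilon\|\Delta x\|$, which proves (15).

**Step 4.** Fix a method. For each word, we choose the indices $k_j$ so that the method learns the letters one at a time.

Let $T^{[n]}$ be defined like $T$, with the sums in $Q$, $M$ and $h$ restricted to $j\le n$. If $\psi_j(w)=0$ for all $j\ge n$, then $(Qw)_j=0$ and $\psi_j(Qw)=0$ for all $j>n$. Hence

$$\langle x,e_{k_j}\rangle\le d_j\nu_j/8\ \ \text{for all }j\ge n\quad\Longrightarrow\quad Tx=T^{[n]}x. \tag{17}$$

We define a *simulated run* of the method recursively, with $k_0=0$. When the queries $u_1,\dots,u_n$ have been made, let $k_n$ be the least integer $k>k_{n-1}$ with

$$\mathbb P\Big(\max_{l\le n}\langle u_l,e_k\rangle>d_n\nu_n/8\Big)\le\frac{2^{-n}}{10}.$$

Such an integer exists because $e_k\rightharpoonup0$, and it does not depend on the seed. Answer the $n$th query by $T^{[n]}u_n$, and call the resulting output $\tilde x_n$. Each word now determines one mapping $T$, and we have two facts.

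(S1) The random vector $\tilde x_n$ depends on the word only through $(a_0,b_0)$ and the first $n$ letters.

(S2) With probability at least $0.9$, all simulated answers are correct by (17). On this event, the outputs $x_n$ of the method on $T$ equal $\tilde x_n$ for every $n$.

**Step 5.** We define $\{\omega_n\}$. For a tuple of integers $\mathbf q=(q_0,\dots,q_s)$ with $2\le q_0<\dots<q_s$, write

$$\gamma_t=(-1)^t\,4^{-q_t}/200,\qquad 0\le t\le s .$$

We attach words to some of these tuples by recursion on $s$. The word of $(q_0)$ has $(a_0,b_0)=(|\gamma_0|/4,\gamma_0)$ and the *blank* letter $(2^{-j-1},0,0)$ at each position $j$.

Suppose that $\mathbf q=(q_0,\dots,q_s)$ has a word. Let $n(\mathbf q)$ be the least $n>n(q_0,\dots,q_{s-1})$, with $n(\emptyset)=0$, for which the simulated run of this word satisfies

$$\mathbb P\big((-1)^s\xi(\tilde x_n)>\tfrac15\big)\ge0.8. \tag{18}$$

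If there is no such $n$, call $\mathbf q$ *terminal* and do not extend it. Otherwise, for each $q_{s+1}>q_s$, the word of $(\mathbf q,q_{s+1})$ is obtained by replacing the blank letter at position $n(\mathbf q)+1$ with

$$\Big(2^{-q_s},\ \ \tfrac14\big(|\gamma_{s+1}|-|\gamma_s|\big),\ \ \gamma_{s+1}-\gamma_s\Big).$$

All these words satisfy (9). The word of $(q_0,\dots,q_s)$ has $b^*=\gamma_s$ and $a^*=|\gamma_s|/4$.

For a nonterminal $\mathbf q$, put $t(\mathbf q)=\tau_{n(\mathbf q)+1}$. This number depends only on the first $n(\mathbf q)$ letters, so it is the same for the word of $\mathbf q$ and for all its extensions. For $q\ge2$ let

$$N(q)=q+\max\{t(\mathbf q):\ \mathbf q\text{ has a word, is nonterminal, and has all entries}\le q\},$$

with $\max\emptyset=0$. The maximum is over a finite set, and $N$ is strictly increasing. Define $\omega_n=2^{-q}$ for $N(q)\le n<N(q+1)$, and $\omega_n=1$ for $n<N(2)$. Then $\omega_n\to0$.

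**Step 6.** Let $\theta$ be a rate with $\theta_n\ge\omega_n$ for infinitely many $n$. Since $\theta$ is nonincreasing, there are integers $2\le q_0<q_1<\cdots$ with

$$\theta_{N(q_s)}\ge2^{-q_s},\qquad\forall s\ge0 .$$

Put $\mathbf q_s=(q_0,\dots,q_s)$. If some $\mathbf q_s$ is terminal, take its word. Otherwise, take the word that results from all the successive replacements. The latter also satisfies (9), and it has $a^*=b^*=0$. In either case, let $T$ be the mapping that the word determines. By Step 2, $T$ has property (b) and $\mathrm{Fix}(T)\cap Z\ne\emptyset$.

We verify the rate. The nonblank letters are at the positions $j=n(\mathbf q_s)+1$, for the nonterminal $\mathbf q_s$. At such a position, $|b_j|/d_j\le2^{-q_s}/100$ and $\tau_j\le N(q_s)$. Given $n$, if no nonblank letter occurs in the sum in (15), then $T^n$ is nonexpansive. Otherwise let $s$ correspond to the first one that occurs. Then $n\le N(q_s)$, and

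$$\operatorname{Lip}(T^n)-1\le\frac{20}{100}\sum_{q\ge q_s}2^{-q}\le2^{-q_s}\le\theta_{N(q_s)}\le\theta_n .$$

This proves (a).

Suppose, finally, that the outputs $x_n$ on $T$ almost surely converge weakly to a point of $\mathrm{Fix}(T)\cap Z$, which may depend on the seed.

*Case 1.* Some $\mathbf q_s$ is terminal. Then $\operatorname{sgn}b^*=(-1)^s$, and (14) gives $\mathbb P((-1)^s\xi(x_n)>\frac15)\to1$. By (S2), inequality (18) holds for all large $n$. This contradicts terminality.

*Case 2.* No $\mathbf q_s$ is terminal. Put $n_s=n(\mathbf q_s)$. Our word agrees with the word of $\mathbf q_s$ in its initial pair and its first $n_s$ letters. By (S1), (S2) and (18),

$$\mathbb P\big((-1)^s\xi(x_{n_s})>\tfrac15\big)\ge0.7,\qquad\forall s\ge0 .$$

Hence $\mathbb P\big(|\xi(x_{n_{s+1}})-\xi(x_{n_s})|>\frac25\big)\ge0.4$ for every $s$. This contradicts the almost sure convergence of $\xi(x_n)$.

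Both cases are impossible, which proves (c). □

**Corollary 1.** *Suppose that $C$ is not boundedly compact. Fix $r\ge2$, a mapping $F$ as in (C3), and an arbitrary set $\Theta$ of rates. The following are equivalent.*

*(i) Some deterministic method converges strongly to $x^*$ on every instance of Problem 1 with a rate in $\Theta$.*

*(ii) Some deterministic or randomized method almost surely converges weakly to a point of $\Omega$ on every such instance.*

*(iii) There is a positive sequence $\alpha_n\to0$ such that $\theta_n/\alpha_n\to0$ for every $\theta\in\Theta$.*

**Proof.** Clearly (i) implies (ii). Assume (ii), and fix $T_2=P_{C\cap Z}$ and $T_l=I$ for $l>2$. We obtain a method for the single unknown mapping $T_1$. By Theorem 2, every $\theta\in\Theta$ satisfies $\theta_n<\omega_n$ for all large $n$. So (iii) holds with $\alpha_n=\sqrt{\omega_n}$.

If (iii) holds, choose $m_k\ge k$ with $\alpha_{m_k}\le1/k$. Then $k\theta_{m_k}\to0$ for every $\theta\in\Theta$, and $y(k,m_k)\to x^*$ by Theorem 1(a). □

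For example, the rates with $\sum\theta_n^p<\infty$ for some $p>0$ satisfy (iii) with $\alpha_n=1/\log(n+1)$. The set of all rates does not satisfy (iii), as one sees by taking $\theta_n=\sup_{m\ge n}\alpha_m$.

**Corollary 2.** *Let $F$ satisfy (C3).*

*(a) Let $r\ge2$. A method that converges strongly to $x^*$ on all instances of Problem 1 exists if and only if $C$ is boundedly compact.*

*(b) Let $C=H$ and let $Z$ be a closed linear subspace. A method that converges strongly to the point of $\mathrm{VI}(\mathrm{Fix}(T)\cap Z,F)$ for every asymptotically nonexpansive $T$ with $\mathrm{Fix}(T)\cap Z\ne\emptyset$ exists if and only if $Z=H$ or $\dim Z<\infty$.*

**Proof.** Part (a) follows from Theorem 1(b) in situation (B) and from Corollary 1.

In part (b), the case $Z=H$ is situation (A) with $r=1$. The case $\dim Z<\infty$ is situation (B) with $T_2=P_Z$ and $K_n=\{z\in Z:\|z\|\le n\}$. In the remaining case, choose the decomposition $H=\mathbb C\oplus H'$ so that $1,e_1,e_2,\ldots\in Z$ and $\mathrm i\perp Z$. Then $Z\cap K=\{\operatorname{Im}v=0\}\cap K$. The mappings in the proof of Theorem 2 have all their fixed points in $K$, so that proof applies to $Z$. □

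**Remark 1.** Theorem 1 makes no claim about the speed of convergence. Algorithm 1 is also adaptive, since it compares observed values. We do not decide whether, for a single mapping, an iteration with coefficients prescribed in advance can converge strongly for all rates.

## 4. Applications to Triple Hierarchical Variational Inequalities

We now return to the problem of [2]. A mapping $A:C\to H$ is *$\zeta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ on $C$, where $\zeta>0$. In that case, for $0<\lambda\le2\zeta$, the mapping $P_C(I-\lambda A)$ is nonexpansive and has fixed point set $\mathrm{VI}(C,A)$. A mapping $S:C\to C$ is *pseudocontractive* if $\langle Sx-Sy,x-y\rangle\le\|x-y\|^2$ on $C$.

Consider the following data.

- $T:C\to C$ is asymptotically nonexpansive.
- For $i=1,2$, the mapping $B_i:C\to H$ is $\beta_i$-inverse-strongly monotone and $\mu_i\in(0,2\beta_i)$. The associated general system of variational inequalities is the fixed point problem for $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$.
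- The pseudocontractions $S_n:C\to C$ have a common Lipschitz constant and converge pointwise to a mapping $S$ with $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.
- $A_1:C\to H$ is $\zeta$-inverse-strongly monotone, and $A_2:C\to H$ is Lipschitzian and strongly monotone.

With $\Omega_0=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\bigcap_n\mathrm{Fix}(S_n)$, the problem is to find

$$x^*\in\mathrm{VI}\big(\mathrm{VI}(\Omega_0,A_1),A_2\big). \tag{19}$$

We call (19) *consistent* if $\Omega_0\cap\mathrm{VI}(C,A_1)\ne\emptyset$. In the next theorem, a method has complete knowledge of all the data except $T$.

**Theorem 3.** *Let $\Theta$ be a set of rates.*

*(a) Suppose that $C$ is boundedly compact or that $\Theta$ satisfies condition (iii) of Corollary 1. For each choice of the data other than $T$, some deterministic method converges strongly to the solution of (19) for every $T$ that has a rate in $\Theta$ and makes (19) consistent.*

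*(b) Suppose that neither condition holds, and let $P=P_{C\cap Z}$ with $Z$ as in Theorem 2. Let $A_2$ be any Lipschitzian strongly monotone mapping. Start from the trivial data $B_1=B_2=A_1=0$, $S_n=I$, $\mu_1=\mu_2=1$, and make any one of the three changes*

$$B_1=I-P,\qquad S_n=P\ \ (\forall n),\qquad A_1=I-P .$$

*Then no deterministic or randomized method has the property in (a), even with almost sure weak convergence. This remains so if $T$ is also required to satisfy $\sum_{n\ge1}\sup_{x\in C}\|T^{n+1}x-T^nx\|<\infty$.*

**Proof.** We first show that consistency implies

$$\mathrm{VI}(\Omega_0,A_1)=\Omega_0\cap\mathrm{VI}(C,A_1). \tag{20}$$

The right side is clearly contained in the left. Take $p$ in the right side and $x$ in the left. Adding $\langle A_1p,x-p\rangle\ge0$ and $\langle A_1x,p-x\rangle\ge0$, and using inverse-strong monotonicity, we get $A_1x=A_1p$. Then $\langle A_1p,x-p\rangle=0$ as well. Hence $\langle A_1x,y-x\rangle=\langle A_1p,y-p\rangle\ge0$ for all $y\in C$, which proves (20).

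The mapping $S$ is a continuous pseudocontraction. So for each $x\in C$, the equation $u=\frac12(x+Su)$ has a unique solution $u=\bar Sx\in C$. The mapping $\bar S$ is nonexpansive with $\mathrm{Fix}(\bar S)=\mathrm{Fix}(S)$; see [19] and Step 5 of the proof of Theorem 1 in [2]. By (20), a consistent problem (19) is therefore Problem 1 with

$$(T_1,T_2,T_3,T_4)=\big(T,\ G,\ \bar S,\ P_C(I-\zeta A_1)\big),\qquad F=A_2 .$$

Part (a) now follows from Theorem 1(b) if $C$ is boundedly compact, and from Corollary 1 otherwise.

For (b), note that $I-P$ is $1$-inverse-strongly monotone and $P$ is nonexpansive, so all three choices are admissible. Each gives $\Omega_0\cap\mathrm{VI}(C,A_1)=\mathrm{Fix}(T)\cap Z$. If this set is nonempty, then (19) is consistent, and its solution lies in this set by (20).

Given a method, take $\{\omega_n\}$ from Theorem 2. Since (iii) fails for $\alpha_n=\sqrt{\omega_n}$, some $\theta\in\Theta$ satisfies $\theta_n\ge\omega_n$ for infinitely many $n$. Theorem 2 then supplies a mapping $T$ with all the required properties on which the method fails. □

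Thus, for consistent problems on a set that is not boundedly compact, the two hypotheses in (2) differ in kind. The second can be removed by changing the algorithm. Some condition of the first type is forced on every method, even when the second holds. With the trivial side data, both can be removed by Theorem 1.
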